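# Reading Through Worst-Case Erasures in Constant Average Time, with an Application to Nearest Neighbor Search

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An erasure code can protect a data structure against node failures, but it usually destroys fast access. No code of constant rate allows every word to be read with a constant number of probes after worst-case erasures.

We show that this obstacle disappears on average. For constants $\delta+\varepsilon<1$, we store $(1-\delta-\varepsilon)N$ words on $N$ one-word nodes that can be contacted by number. Whichever $\delta N$ nodes an adversary erases, every word can still be read, and the expected time per read, averaged over the words, is $O(1)$.

As a consequence, every static pointer-based data structure can be made to survive such failures without losing any answer. The cost is a constant factor in space and in query time, averaged over a query distribution known in advance. For arbitrary static structures the time factor is $O((\log\log N)^2)$. In the same model, we answer the static case of a question of Karger and Ruhl on fault-tolerant nearest neighbor search in growth-restricted metrics. For undetected errors, we obtain locally decodable codes of constant rate with polylogarithmic average query complexity.

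## 1. INTRODUCTION

Karger and Ruhl [13] showed that exact nearest neighbors in a growth-restricted metric can be found in logarithmic time, by a structure that can be spread over the nodes of a network. They asked whether it can be made to keep working when nodes vanish together with the pointers they hold.

The main difficulty is common to all data structures. If one percent of the nodes fail, a search that follows $\log n$ pointers will almost surely meet a failure. A constant number of copies does not help against an adversary, who can erase all copies of a constant fraction of the records. An erasure code preserves everything, but each pointer may then require an expensive decoding. We therefore ask whether tolerating worst-case failures has to cost more than a constant factor.

**Definition 1 (Failing Memory)**
*There are $N$ nodes, numbered $1,\dots,N$, each holding a word of $w\ge\log N$ bits. An adversary who knows their contents chooses a set $F$ of at most $\delta N$ nodes to fail. A* probe *to a node returns its word, or $\bot$ if the node has failed. The reader is a randomized word RAM that can probe any node in unit time. It does not know $F$, cannot write to the nodes, and remembers nothing between queries.* □

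Here $\delta<1$ is any constant, for instance $0.99$. Expectations are over the reader's coins, which the adversary does not see.

**Our result.** We construct an explicit code, the *parity cascade*, that stores $(1-\delta-\varepsilon)N$ words in a failing memory (Theorem 5). No method can store more than the number of surviving nodes. For every $F$, every word is read correctly, and the expected reading time averaged over the words is $O(1)$.

Slow words are very rare. For $\theta$ above a constant, at most
$$|F|\cdot\exp\left(-\Omega(\log^2\theta/\log\log\theta)\right)$$
words need expected time more than $\theta$. Some averaging is necessary: in any linear code of constant rate, the adversary can make some word cost $\Omega(\log N)$ probes (Lemma 11).

**Applications.** We give three.

(i) *Data structures.* Fix a static data structure and a distribution on its queries. With a constant factor more space, all queries are answered correctly after any $\delta$ fraction of the nodes fails. The average query time grows by a factor $O(1)$ for pointer-based structures, and $O((\log\log N)^2)$ in general (Theorems 14 and 15).

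(ii) *Nearest neighbors.* Let the $n$ nodes be the points of a growth-restricted metric, so that a failure destroys a point as well as its memory. A static structure with $O(1)$ words per node always finds the nearest *surviving* point. Suppose the answer was among the $k$ nearest points before the failures. Then the expected time is $O(\log n+k)$, on average over the possible answers (Theorem 17).

(iii) *Undetected errors.* There are binary codes of constant rate in which every bit can be decoded with high probability after a small constant fraction of adversarial errors. The average number of probes is polylogarithmic (Theorem 12).

The restriction to static data is inherent in losing nothing. Any two encodings must differ on more than $\delta N$ nodes, so a single update would have to rewrite that many.

**Related Work.** The closest earlier work is on the error-correcting data structures of de Wolf [9], which tolerate bit flips. Chen, Grigorescu and de Wolf [7] obtained efficient structures for membership and polynomial evaluation by allowing a small fraction of the queries to go unanswered, with a superconstant space overhead. Aumann and Bender [3] studied pointer structures that lose a bounded amount of data. Fiat and Saia [10] and Hildrum and Kubiatowicz [11] designed fault-tolerant peer-to-peer networks with at least logarithmically many pointers per node. Unlike us, they also provide the routing between nodes. Reliable spanners [6] preserve distances among most survivors and need superlinear size.

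Katz and Trevisan [14] proved that constant rate and constant worst-case locality are incompatible. At constant rate, Kopparty, Meir, Ron-Zewi and Saraf [15] achieve $\exp(O(\sqrt{\log N\log\log N}))$ probes per symbol. Our code matches this for its slowest word. The method of Alon, Edmonds and Luby [1] reads most words with $O(1)$ probes, but not all. Blocki and Zhang [5] amortize over batches of symbols, and obtain constant cost using secret randomness or limits on the adversary. We know of no earlier constant-rate code shown to recover all words at constant average cost against an unrestricted adversary.

Our building blocks are known. They are multiplicity codes [16], the distribution step of [1], and codes on the edges of an expander [20, 22]. Codes on growing blocks are nested in [15] and [18]. What we add is an arrangement in which the number of words that need a level falls faster than any power of that level's cost. Spreading reads evenly by replication was studied by Aspnes, Eisenstat and Yin [2]. Our nearest neighbor search is the local search of [13], run on a hierarchy of nets [4, 17] defined by ranks as in [19].

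**Outline.** Section 2 collects the building blocks, and Section 3 constructs and analyzes the cascade. Section 4 treats general data structures and Section 5 nearest neighbors. Two proofs are deferred to the appendix.

## 2. EXPANDERS AND LOCAL RECOVERY

We use powers of the Margulis–Gabber–Galil graph. This graph is 8-regular, its vertex set is $\mathbb Z_t^2$ for any $t$, and its nontrivial eigenvalues have absolute value at most $5\sqrt2$ [12, Section 8].

**Lemma 2 (Expanders)**
*For every square $V$ and every power $\Delta$ of 8, there is a $\Delta$-regular bipartite multigraph with $V$ vertices on each side in which, for $\lambda=\Delta^{-1/17}$:*

*(a) a left set $X$ and a right set $Y$ span at most $\Delta\left(|X||Y|/V+\lambda\sqrt{|X||Y|}\right)$ edges;*

*(b) at most $\lambda^2|Y|/\eta^2$ left vertices have more than $(|Y|/V+\eta)\Delta$ edges into $Y$.*

*Edges can be followed in either direction in time $O(\log\Delta)$.*

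**Proof:** Take the bipartite double cover of the power of degree $\Delta$, and note that $5\sqrt2/8\le8^{-1/17}$. If $P$ is the normalized adjacency matrix of this power, then $P\mathbf 1_Y$ is within Euclidean distance $\lambda\sqrt{|Y|}$ of the constant vector $|Y|/V$. Now (a) follows by Cauchy–Schwarz and (b) by Chebyshev's inequality. The edges are given by compositions of $O(\log\Delta)$ invertible affine maps. □

The next lemma is the multiplicity code of Kopparty, Saraf and Yekhanin [16]. We include the proof to fix its parameters.

**Lemma 3 (Recovery Lemma)**
*Let $m$ be a large integer, $h$ the least power of two with $h\ge m^{4m}$, and $H=h^m$. There is a systematic binary linear code with $K\ge8H$ data bits and length $M\le\min\{h^2H,\ (1+4/m^2)K\}$, with the following property.*

*Given a position, one can sample in time $h^{O(1)}$ a* recovery set *of at most $h^4$ positions, whose sum equals the given position in every codeword. The recovery set avoids any fixed set of at most $H/h^3$ positions with probability at least $1-1/h$.*

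**Proof:** Let $s=m^4$, so that $s^m\le h$. Codewords correspond to polynomials $P\in\mathbb F_h[X_1,\dots,X_m]$ of total degree less than $s(h-1)$. For each point $a\in\mathbb F_h^m$, the codeword lists in binary the coefficients of $P(a+Z)$ of total degree less than $s$. This takes between $\log h$ and $h^2$ bits per point. The rate is
$$\prod_{i=0}^{m-1}\frac{s(h-1)+i}{h(s+i)}\ \ge\ 1-\frac mh-\frac{m^2}s\ \ge\ 1-\frac2{m^2},$$
which gives the bounds on $K$ and $M$.

To recover the entries at $a$, consider a direction $v$. The entries at $a+tv$ determine the first $s$ Taylor coefficients of $P(a+Tv)$ at $T=t$. Using all $h-1$ nonzero values of $t$, Hermite interpolation determines this univariate polynomial. Its coefficient of $T^r$ is $P_r(v)$, where $P_r$ is the homogeneous part of degree $r$ of $P(a+Z)$.

Fix $\Sigma\subseteq\mathbb F_h$ of size $s$, choose $u\in\mathbb F_h^m$ uniformly, and let $v$ range over $u+\Sigma^m$. The values on this grid determine every $P_r$ with $r<s$, and hence all entries at $a$. We have used at most $h^2$ points, each uniformly distributed. A set of $H/h^3$ positions meets at most an $h^{-3}$ fraction of the points, so a union bound gives the claimed probability. All steps are $\mathbb F_2$-linear and take time $h^{O(1)}$.

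It remains to choose the data positions. Write $\mathbb F_h=\{\alpha_0,\dots,\alpha_{h-1}\}$. For $g\ge0$, let $\phi_g$ take the Taylor coefficient of order $\lfloor g/h\rfloor$ at $\alpha_{g\bmod h}$. Let $\psi_g(X)=\prod_{g'<g}(X-\alpha_{g'\bmod h})$. Then $\phi_g(\psi_g)\ne0$, and $\phi_g(\psi_{g'})=0$ for $g'>g$.

The products $\prod_i\psi_{g_i}(X_i)$ with $\sum g_i<s(h-1)$ are a basis for our polynomials. The corresponding products of the $\phi_{g_i}$ are triangular on this basis. They are codeword entries, since $\sum\lfloor g_i/h\rfloor<s$. We take them as the data entries. Data and parity entries can each be numbered lexicographically, and dynamic programming converts between numbers and vectors $(g_i)$ in time $h^{O(1)}$. □

We apply this code to words by applying it to each bit position separately. A sum of words is then an exclusive-or.

### 2.1 A simple scheme that loses a few words

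From now on, fix $\delta,\varepsilon>0$ with $\delta+\varepsilon<1$. Constants may depend on them. The following step is due to Alon, Edmonds and Luby [1].

**Lemma 4**
*For every constant $\gamma>0$ and all large $N$, an array of up to $(1-\delta-3\varepsilon/4)N$ words can be stored linearly in a failing memory, with an $O(1)$-time procedure $\mathrm{TRY}_0(i)$ that returns word $i$ or $\bot$. It returns $\bot$ for at most $\gamma|F|$ indices $i$.*

**Proof:** Use Lemma 2 with $V=\lfloor\sqrt N\rfloor^2$ and a large constant $\Delta$. Identify the right vertices with nodes. Each edge carries a *piece* of $\lfloor w/(\Delta\log\Delta)\rfloor$ elements of $\mathbb F_\Delta$, and each node stores the pieces on its edges. The pieces at a left vertex form parallel Reed–Solomon codewords of length $\Delta$ and dimension $\lfloor(1-\delta-\varepsilon/4)\Delta\rfloor$.

For large $N$, each left vertex thus encodes between $(1-\delta-\varepsilon/2)w$ and $w$ bits. This is enough room to write the array consecutively into the left vertices. Each word meets $O(1)$ left vertices, and each left vertex meets at most two words.

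A left vertex can be decoded unless more than $(\delta+\varepsilon/4)\Delta$ of its edges lead to $F$. With pieces stored in bit slices, decoding takes $O(1)$ word operations. Since $|F|/V\le\delta+\varepsilon/8$, Lemma 2(b) bounds the number of undecodable vertices by $64\lambda^2|F|/\varepsilon^2$. For large $\Delta$ this is at most $\gamma|F|/2$. □

## 3. PARITY CASCADES

Lemma 4 alone is of little use to a search that needs many words. We now recover the missing words without changing the order of the average cost.

**Theorem 5**
*For large $N$, there is a polynomial-time $\mathbb F_2$-linear encoding of $n=\lfloor(1-\delta-\varepsilon)N\rfloor$ words into a failing memory, and a procedure* READ, *such that for every $F$ with $|F|\le\delta N$,* READ$(i)$ *returns word $i$ with probability 1. Its expected time $T(i)$ satisfies:*

*(a) for all $\theta$ above a constant, at most $|F|\exp(-\Omega(\log^2\theta/\log\log\theta))$ indices have $T(i)>\theta$;*

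*(b) $\sum_iT(i)^p=O(n)$ for every constant $p\ge1$;*

*(c) $T(i)\le\exp(O(\sqrt{\log N\log\log N}))$ for every $i$.*

The code has levels $1,\dots,J$. Level $j$ uses Lemma 3 with parameters $m_j,h_j,H_j,K_j,M_j$. Let $m_1$ be a large constant, and put $m_{j+1}=\lceil1.1\,m_j\rceil$ until $H_j\ge n^{1/4}$ for the first time. This last value is used for 80 levels in all. If $m_1$ is large enough, then
$$h_{j+1}\le h_j^2,\qquad H_{j+1}\le H_j^{3/2},\qquad\sum_{i\le j}\log h_i=O(\log h_j).\tag{1}$$
For large $n$ we have $M_j\le H_j^2\le n^{3/4}$. The parameters of the levels do not depend on the data and are part of the reader's program.

**Definition 6 (Parity Cascade)**
*Let $x^J$ be the array to be stored. For $j=J,\dots,1$, obtain $x^{j-1}$ from $x^j$ as follows.*

*Let $n_j$ be the length of $x^j$, let $\Delta_j$ be the largest power of 8 not exceeding $K_j$, and let $V_j$ be the least square with $V_j\Delta_j\ge n_j$. Place the words of $x^j$ on the first $n_j$ edges of the graph of Lemma 2, and zeros on the other edges. At each vertex, pad the words on its edges with zeros and encode them by Lemma 3. The resulting codeword is a* level $j$ block. *The array $x^{j-1}$ is $x^j$ followed by the parity words of all level $j$ blocks.*

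Padding zeros are not stored. The array $x^0$ is stored by Lemma 4.

The order of the levels matters. Large blocks have so few parity words that the adversary could erase all of them if they were stored directly. Because they are added first, all the smaller levels protect them.

### 3.1 Space requirements

**Lemma 7**
*If $m_1$ is large enough, the length of $x^0$ is $n_0\le(1+\varepsilon/4)n$.*

**Proof:** Since $n_j\ge\Delta_j$, we have $V_j\le4n_j/\Delta_j\le32n_j/K_j$. Level $j$ therefore adds $2V_j(M_j-K_j)\le256n_j/m_j^2$ words. The claim follows from $\sum_jm_j^{-2}=O(m_1^{-2})$. □

Hence $n_0\le(1-\delta-3\varepsilon/4)N$, as Lemma 4 requires.

### 3.2 The READ-operation

Every word of $x^j$ lies in two level $j$ blocks. We try to recover it from either one, using the level below.

> $\mathrm{TRY}_j(i)$ (for $j\ge1$; returns word $i$ of $x^j$, or $\bot$)
> **repeat** $h_j$ times, **for** each of the two level $j$ blocks containing $i$
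>   sample a recovery set for $i$ in the block
>   call $\mathrm{TRY}_{j-1}$ on its positions other than padding
>   **if** no call returns $\bot$ **then return** the sum of the results
> **return** $\bot$

> READ$(i)$
> run $\mathrm{TRY}_0(i),\mathrm{TRY}_1(i),\dots,\mathrm{TRY}_J(i),\mathrm{TRY}_J(i),\dots$ until one succeeds

Any value returned is correct. For the analysis, put $h_0=h_1$. We need only the following property of the bottom level:

$(*)$ There is a set $E_0$ of at most $nH_1^{-1/10}$ positions, outside which $\mathrm{TRY}_0$ fails with probability at most $2^{-h_0}$.

Lemma 4 with a small enough $\gamma$ gives $(*)$, and also $|E_0|\le|F|$.

For $j\ge1$, call a level $j$ block *overloaded* if more than $H_j/h_j^3$ of its positions are in $E_{j-1}$. Let $E_j$ consist of the positions of $x^j$ whose two blocks are both overloaded.

**Lemma 8 (Shrinking Lemma)**
*For all $j\ge1$ we have $|E_j|\le H_j^{-1/20}|E_{j-1}|$. Moreover, $E_J$ is empty.*

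**Proof:** We show inductively that also $|E_{j-1}|\le nH_j^{-1/10}$, which holds for $j=1$ by $(*)$. Write $b=|E_{j-1}|$ and drop the index $j$.

Blocks on the same side of the graph are disjoint, so each side has at most $bh^3/H$ overloaded blocks. We have $H\le\Delta\le h^2H$ and $V\ge n/(h^2H)$. By Lemma 2(a),
$$|E_j|\le bh^5\left(\frac{bh^5}n+H^{-1/17}\right)\le b\left(h^{10}H^{-1/10}+h^5H^{-1/17}\right)\le bH^{-1/20}.$$
The last step uses that $H=h^m$ with $m$ large. It follows that $|E_j|\le nH_j^{-3/20}\le nH_{j+1}^{-1/10}$ by (1), which completes the induction.

Each of the last 80 levels shrinks the set by a factor of at least $n^{1/80}$. So $|E_J|\le|E_0|/n<1$. □

**Lemma 9**
*If $i\notin E_j$, then $\mathrm{TRY}_j(i)$ fails with probability at most $2^{-h_j}$.*

**Proof:** We use induction, starting from $(*)$. One of the blocks containing $i$ is not overloaded. A recovery set in that block meets $E_{j-1}$ with probability at most $1/h_j$. If it avoids $E_{j-1}$, some recursive call fails with probability at most $h_j^42^{-h_{j-1}}$. By (1), these two probabilities sum to at most $1/2$. The $h_j$ repetitions are independent. □

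Since $E_J$ is empty, READ terminates with probability 1.

### 3.3 Running time analysis for READ

Level $j$ costs a fixed power of $h_j$, while it shrinks the exceptional set by $h_j^{m_j/20}$. The growing exponent is what makes the average constant.

**Lemma 10**
*Assume $(*)$, and count a call to $\mathrm{TRY}_0$ as one step. For all $\theta$ above a constant, at most $|E_0|\exp(-\Omega(\log^2\theta/\log\log\theta))$ indices have $T(i)>\theta$.*

**Proof:** A call to $\mathrm{TRY}_j$ makes at most $2h_j^5$ recursive calls and does $h_j^{O(1)}$ other work. By (1), there is a constant $C$ such that running $\mathrm{TRY}_0,\dots,\mathrm{TRY}_j$ once each takes time at most $h_j^C$.

Let $e(i)$ be the least $e$ such that $i\notin E_j$ for all $j\ge e$. By Lemma 9,
$$T(i)\le h_{e(i)}^C+2\sum_{j\ge e(i)}2^{-h_j}h_j^{2C}=h_{e(i)}^C+O(1).$$
So for large $\theta$, the inequality $T(i)>\theta$ forces $i\in E_j$ for some $j\ge1$ with $\log h_j=\Omega(\log\theta)$, namely $j=e(i)-1$.

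Let $j_0$ be the first level with $h_{j_0}$ this large. By Lemma 8, the sets $E_j$ with $j\ge j_0$ have total size at most $2|E_0|H_{j_0}^{-1/20}$. Finally, $\log h=\Theta(m\log m)$ gives $\log H=\Theta(\log^2h/\log\log h)$. □

**Proof of Theorem 5:** Part (a) is Lemma 10 with $|E_0|\le|F|$. The bound in (a) decays faster than any power of $\theta$, which gives (b). It drops below 1 at $\theta=\exp(O(\sqrt{\log N\log\log N}))$, which gives (c). Encoding is linear algebra on blocks of size at most $n$. □

### 3.4 Why averaging is necessary

The tail cannot be better than exponential. The proof is the sampling argument of Katz and Trevisan [14].

**Lemma 11**
*Consider a linear encoding of $n\ge RN$ words, for a constant $R>0$, with a reader that never errs. For every integer $k\ge1$, some set of at most $\delta N$ failures makes $\lfloor n2^{-O(k)}\rfloor$ words need more than $k$ probes each.*

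**Proof:** By linearity, whether a set of nodes determines word $i$ does not depend on the data. Call $i$ *robust* if it is determined by each of $g=\lceil2(4/R)^k\rceil$ disjoint sets of at most $k$ nodes.

Sample every node with probability $R/4$. Each robust word is determined by the sample with probability at least $3/4$. A set of nodes cannot determine more words than it has members, and the expected sample size is at most $n/4$. So at most $n/3$ words are robust.

For any other word, take a maximal disjoint family of determining sets of size at most $k$. Its union has fewer than $gk$ nodes and meets every such set. Erase these unions for $\min\{\lceil2n/3\rceil,\lfloor\delta N/(gk)\rfloor\}$ words. □

### 3.5 Undetected errors

The cascade also works when faulty bits are not marked. The proof is in the appendix.

**Theorem 12**
*There is a constant $\delta_0>0$ such that, for infinitely many $n$, some binary code with $n$ data bits and length $O(n)$ has a decoder with the following property. After any corruption of at most a $\delta_0$ fraction of a codeword, each data bit is decoded correctly with probability $1-o(1)$. The expected number of probes, averaged over the data bits, is $(\log n)^{O(1)}$.*

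## 4. FAULT-TOLERANT DATA STRUCTURES

A data structure does not read its words uniformly, and the adversary can make the popular ones slow. It suffices to spread the reads in the following weak sense.

**Lemma 13 (Load Lemma)**
*Suppose an algorithm on an array of $n$ words reads word $i$ an expected $\pi_i$ times. If the array is stored by Theorem 5, then for every $F$ these reads take expected time $O\left(\sqrt{n\sum_i\pi_i^2}\right)$.*

**Proof:** READ is always correct and uses fresh coins, so the expected time is $\sum_i\pi_iT(i)$. Apply Cauchy–Schwarz and Theorem 5(b) with $p=2$. □

A data structure is *pointer-based* if it consists of records of $O(1)$ words, and a query reads only a root record and records to which it has already seen a pointer. Pointers are only followed or tested for equality. Search trees, metric skip lists and cover trees are of this kind.

In the next two theorems, the builder is given the expected number of reads of each record or word under the query distribution. Averages are over that distribution and the reader's coins.

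**Theorem 14**
*Let a static pointer-based structure have $s$ records and average query time $t$. It can be stored in a failing memory of $O(s)$ nodes so that, for every $F$, all queries are answered correctly and the average query time is $O(t)$. No query is slowed by more than an expected factor $s^{o(1)}$.*

**Proof:** Let record $v$ be read $\pi_v$ times on average, so $\sum_v\pi_v\le t$. Store $1+\lfloor s\pi_v/t\rfloor$ consecutive copies of it, for at most $2s$ records in all. Replace each pointer by the address of the first copy and the number of copies. To follow a pointer, read a random copy. Put $s$ copies of the root pointer at the start of the array.

Each of the $O(s)$ words is now read at most $t/s$ times on average, so Lemma 13 gives time $O(t)$. The last claim is Theorem 5(c). □

The distribution need only be known roughly. Suppose every query takes time at most $t$, and the true query probabilities are at most $\kappa$ times the assumed ones. Then Hölder's inequality and Theorem 5(b) give average time $O(\kappa^{1/p}t)$ for every constant $p$.

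When addresses are computed by arbitrary means, no pointer tells the reader where the copies are. The appendix shows how to search for them.

**Theorem 15**
*Theorem 14 holds for every static word RAM data structure of $s$ words, with average query time $O(t(\log\log s)^2)$ in place of $O(t)$.*

## 5. APPLICATION TO NEAREST NEIGHBOR SEARCH

Now the nodes are the $n$ points of a set $S$ in a metric space. Probing a live node $x$ also reveals its distance $d(q,x)$ to the query, and probing a failed node reveals only that it has failed. We assume that a distance fits in a word.

Theorem 14 does not apply directly. It restores the pointers, but not the points with which a search would compare $q$.

Let $B_x(r)=\{y\in S:d(x,y)\le r\}$. For a parameter $1\le\rho\le n$, let $b_x(r)=\max\{\rho,|B_x(r)|\}$.

**Definition 16**
*$S$ has* $(\rho,c)$-expansion *if $b_x(2r)\le c\,b_x(r)$ for all $r$, whenever $x$ is a point of $S$ or a query point.*

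This is the condition of [13] when the distances from $x$ have no ties. We take $c\ge2$ constant and $\rho=O(\log n)$.

**Theorem 17**
*For such a set $S$ and any constant $\delta<1$, there is a static structure with $O(1)$ words per node that returns the nearest survivor to every query, after any failure of at most $\delta n$ nodes.*

*For a survivor $v$, let $W_k(v)$ be the supremum of the expected query time over all $q$ with answer $v$ and $|B_q(d(q,v))|\le k$. For every failure set and every $k\ge1$, the average of $W_k(v)$ over the survivors is $O(\log n+k)$.*

The term $k$ cannot be avoided in general. Every node nearer than the answer has to be probed, since it might be alive.

### 5.1 Ranks

Define the symmetric *rank distance* $\sigma(x,y)=\max\{b_x(r),b_y(r)\}$, where $r=d(x,y)$. Since $B_y(r)\subseteq B_x(2r)$, we have $\sigma(x,y)\le c\,b_x(r)$. Let $\Gamma_x(u)=\{y\in S:\sigma(x,y)\le u\}$, and put $a=c^2$.

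**Lemma 18**
*(a) $\sigma(x,z)\le a\max\{\sigma(x,y),\sigma(y,z)\}$.*

*(b) For $x\in S$ we have $|\Gamma_x(u)|\le u$. If $a\rho\le u\le an$, then also $|\Gamma_x(u)|\ge u/a$.*

*(c) Let $u\ge a^2\rho$, and let $Y\subseteq S$ have pairwise rank distances above $u$. Then $|Y|\le\max\{1,a^2n/u\}$, and $|Y\cap\Gamma_x(\beta u)|\le a^3\beta$ for all $x\in S$ and $\beta\ge1$.*

**Proof:** (a) Let $r=\max\{d(x,y),d(y,z)\}$. Then $d(x,z)\le2r$, and both $B_x(2r)$ and $B_z(2r)$ lie in $B_y(4r)$.

(b) The ball around $x$ through the farthest point of $\Gamma_x(u)$ has at most $u$ points. For the lower bound, take the least $r$ with $|B_x(r)|\ge u/a$. Then $b_x(r/2)\le u/a$, so $b_x(r)\le u/c$, and hence $B_x(r)\subseteq\Gamma_x(u)$.

(c) If $u\ge n$, then $|Y|\le1$. Otherwise the sets $\Gamma_y(u/a)$ for $y\in Y$ are disjoint by (a), and each has at least $u/a^2$ points by (b). Those with $y\in\Gamma_x(\beta u)$ lie in $\Gamma_x(a\beta u)$. □

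### 5.2 The data structure

Let $\rho_j=\rho a^j$, and let $D=O(\log n)$ be the least $j\ge2$ with $\rho_j\ge n$. Put $Z_1=S$. For $2\le j\le D$, choose a maximal $Z_j\subseteq Z_{j-1}$ with pairwise rank distances above $\rho_j$. Attach each point of $Z_{j-1}$ to a point of $Z_j$ within rank distance $\rho_j$.

The points of $S$ below $z\in Z_j$ form a *level $j$ cluster*. By induction and Lemma 18(a), they are within rank distance $\rho_{j+1}$ of $z$, and within $\rho_{j+2}$ of each other. There are $O(n/\rho_j)$ clusters at level $j$, and one at level $D$. List the node numbers in an array so that every cluster is an interval.

For a level $j$ cluster $C$, let $U(C)$ be the union of the level $j$ clusters that have a point within rank distance $\rho_{j+3}$ of a point of $C$. By Lemma 18, its size and its rank diameter are $O(\rho_j)$. It consists of $O(1)$ clusters of level $j$, and for $j>2$ of $O(1)$ clusters of level $j-1$.

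Let $\mathrm{gap}(C)$ be the least distance $d(x,y)$ with $x\in C$ and $y\in S\setminus U(C)$, or $\infty$ if $U(C)=S$.

**Lemma 19 (Gap Lemma)**
*Let $p$ lie in a level $j$ cluster $C$, and let $r=d(q,p)$. If $\mathrm{gap}(C)>2r$, then $B_q(r)\subseteq U(C)$. Otherwise $b_q(r)>\rho_j$.*

**Proof:** The first claim follows from $B_q(r)\subseteq B_p(2r)$. For the second, take $x\in C$ and $y\notin U(C)$ with $d(x,y)\le2r$. Then
$$b_x(d(x,y))>\rho_{j+3}/c>\rho_{j+2}\ge b_x(d(x,p)).$$
So $d(x,p)<d(x,y)\le2r$, and $B_x(d(x,y))\subseteq B_q(5r)$. It follows that $\rho_{j+2}<c^3b_q(r)$. □

The *record* of $C$ lists the intervals of $U(C)$. For $j>2$, it also gives the interval, the gap and a pointer for each level $j-1$ cluster inside $U(C)$. We store $\lceil\rho_j/D\rceil$ copies of the record, with pointers as in Theorem 14 and the top record first.

The records and the array of node numbers take $O(n)$ words. We encode them by Theorem 5, with $w$ equal to a suitable constant number of machine words.

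### 5.3 The FIND-operation

Ties in distance are broken by node number.

> FIND$(q)$ (returns the survivor nearest to $q$)
> let $C$ be the top cluster, and read a random copy of its record
> let $p$ = none, at distance $\infty$
> **loop**
>   scan $U(C)$ in a fresh random order until a live node nearer than $p$ appears
>   **if** there is none **then return** $p$, **else** let $p$ be that node
>   **while** $C$ has level $j>2$, and the level $j-1$ cluster $C'\ni p$ has $\mathrm{gap}(C')>2d(q,p)$
>     let $C=C'$, and read a random copy of its record

The random order is generated lazily, in expected constant time per element. By Lemma 19, $U(C)$ always contains $B_q(d(q,p))$. So FIND returns the nearest survivor.

### 5.4 Running time analysis for FIND

**Proof of Theorem 17:** We may assume $k\ge\rho$. Let $A$ be the set of survivors. Fix a query $q$ with answer $v$ and $b_q(d(q,v))\le k$. We bound its expected time by a quantity that depends only on $v$ and $k$, and show that these quantities sum to $O(n(\log n+k))$ over $v\in A$.

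*Records.* Every cluster $C$ whose record is read has $v\in U(C)$, and no record is read twice. Let $\bar T(C)$ be the expected time to read a random copy. Since $|U(C)|$ is $O(D)$ times the number of copies, Theorem 5(b) gives
$$\sum_{v\in A}\ \sum_{C:\,v\in U(C)}\bar T(C)=O(Dn).$$

*Scans.* Let $T(x)$ be the expected time to read the number of node $x$ and probe it. Then $\sum_xT(x)=O(n)$. The first scan examines each node with probability at most $1/|A|$, so it costs $O(1)$.

Order the survivors as $v=v_1,v_2,\dots$ by distance from $q$, and let $R_i=b_q(d(q,v_i))$. Each scan moves to a uniformly random better survivor. So the first point visited among $v_1,\dots,v_i$ is uniform, and $v_i$ is visited with probability $1/i$. The scan from $v_i$ examines any given point of $U(C)$ with probability at most $2/i$.

During that scan, $C$ has a level $j$ with $\rho_j\le a^2R_i$. This is immediate for $j=2$, and otherwise follows from Lemma 19 because the inner loop has stopped. Also $v\in U(C)$. So if $2^t\le R_i<2^{t+1}$, then $U(C)\subseteq\Gamma_v(\beta2^t)$ for a constant $\beta\ge1$.

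Let $i_t$ be the least $i$ with $R_i\ge2^t$, omitting values of $t$ for which there is none. Since $\sum_{i\ge i_t}2/i^2\le4/i_t$, the remaining scans cost at most
$$\sum_{0\le t\le\log n}\ \frac4{i_t}\sum_{x\in\Gamma_v(\beta2^t)}T(x).\tag{2}$$

For $2^t<2a^4k$ we use $i_t\ge1$. Each $x$ lies in $\Gamma_v(\beta2^t)$ for at most $\beta2^t$ points $v$. So these terms sum to $O(kn)$ over all $v$.

Now let $2^t\ge2a^4k$. Since $\sigma(q,v)\le ck$, Lemma 18(a) shows that every $y\in\Gamma_v(2^t/(2a))$ has $\sigma(q,y)<2^t$. Therefore
$$i_t\ge\alpha_t(v):=|A\cap\Gamma_v(2^t/(2a))|.$$
Fix $x$, and take a maximal subset of $\Gamma_x(\beta2^t)$ with pairwise rank distances above $2^t/(2a^2)$. By Lemma 18, it splits $\Gamma_x(\beta2^t)$ into $O(1)$ groups of rank diameter at most $2^t/(2a)$. For a survivor $v$ in a group, $\alpha_t(v)$ is at least the number of survivors in that group. Hence
$$\sum_{v\in A\cap\Gamma_x(\beta2^t)}\frac1{\alpha_t(v)}=O(1).$$
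Exchanging the sums over $v$ and $x$, each such $t$ contributes $O(\sum_xT(x))=O(n)$ to the total of (2).

Thus $\sum_{v\in A}W_k(v)=O(n(\log n+k))$. The theorem follows because $|A|\ge(1-\delta)n$. □

## 6. CONCLUSION

For static pointer-based data structures with a known query distribution, the loss of any constant fraction of the memory can be tolerated at a constant factor in space and average time. Nearest neighbor search in growth-restricted metrics keeps its logarithmic average cost, apart from the unavoidable probes to nearer failed nodes.

Several questions remain. We assumed that nodes can be contacted by number, so the question of Karger and Ruhl is not settled here for networks in which addresses must be learned, or in which nodes also join. We do not know whether the factor $(\log\log s)^2$ in Theorem 15 can be removed. Finally, there is a gap between Theorem 5(a) and Lemma 11. An exponential tail would give a constant-rate erasure code with $O(\log N)$ expected probes for every word.

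## APPENDIX

### Arbitrary Data Structures

We prove Theorem 15. The idea is to sort the words into classes by popularity, and to find the class of an address by binary search over hash tables, as in [21]. A popular address may overload a table meant for less popular ones. We therefore treat a slow lookup as a hint that the address is more popular.

**The tables.** Let $\mu_i$ be the fraction of the expected reads that go to address $i$, and let $L=\lceil\log s\rceil$. The *class* $j(i)$ is the least $j\in\{0,\dots,L\}$ with $\mu_i\ge2^{-j}$, or $L$ if there is none. Then $\mu_i\le2^{1-j(i)}$ and $\sum_i2^{-j(i)}\le2$. The sets $I_j=\{i:j(i)\le j\}$ therefore satisfy $|I_j|\le2^j$ and $\sum_j|I_j|2^{-j}\le4$.

Fix a balanced search tree on $\{0,\dots,L\}$, with at most $\ell=O(\log\log s)$ vertices on a path. The *path of $i$* leads from the root to $j(i)$. Let $u_j$ be the total $\mu$-weight of the addresses whose path contains $j$, so that $\sum_ju_j\le\ell$.

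Table $j$ is a chained hash table holding the addresses in $I_j$ with their words. It has $b_j=|I_j|+\lceil2^ju_j\rceil+1$ buckets, and is stored in $r_j=\lceil s/(2^j\ell)\rceil$ copies. Since
$$\sum_jb_j=O(s)\qquad\text{and}\qquad\sum_jb_j2^{-j}=O(\ell),\tag{3}$$
all copies together take $O(s)$ words.

The *descriptor* of $j$ holds the table's hash function, size and location, and pointers to the descriptors of its children. It is stored in $1+\lfloor su_j/\ell\rfloor$ copies, with those of the root first. The whole array is encoded by Theorem 5.

**The necessary operations.** For an address $i$, call the following operations *necessary*:

- reading a random copy of each descriptor on the path of $i$;
- looking up $i$ in a random copy of each table $j\le j(i)$ on that path.

Let $Z(i)$ be their total expected time. We claim that, for suitable hash functions, $\sum_i\mu_iZ(i)=O(\ell)$ for every $F$.

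Draw $i$ from $\mu$, and let $\pi_x$ be the expected number of times these operations read word $x$. By Lemma 13 it suffices to show $\sum_x\pi_x^2=O(\ell^2/s)$. Descriptor words have $\pi_x\le\ell/s$, so they obey this bound.

For a bucket of table $j$, let $y$ be the probability that a necessary lookup visits it, and let $z$ be its length. Hash with a random polynomial of degree at most two modulo a prime exceeding $s$ and $b_j$, reduced modulo $b_j$. The hash values are 3-wise independent, and each bucket has probability at most $2/b_j$.

Only addresses with $\mu_i\le2^{1-j}$ contribute to $y$, and their total weight is at most $u_j\le b_j2^{-j}$. So $2^jy+z$ is a sum of 3-wise independent terms in $[0,3]$, and has mean $O(1)$. Its third moment is then $O(1)$.

Fix a hash function for which $\sum y^2(1+z)=O(b_j4^{-j})$, where the sum is over buckets. This choice does not depend on $F$. The copies of table $j$ contribute
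$$O(b_j4^{-j}/r_j)=O(b_j2^{-j}\ell/s)$$
to $\sum_x\pi_x^2$. The claim follows from (3).

**The search.** To read address $i$, run rounds with budgets $\theta=1,2,4,\dots$. A round walks down the search tree from the root. At vertex $j$ it reads the descriptor, and is abandoned if this takes more than $\theta$ steps. It then spends up to $\theta$ steps looking up $i$ in table $j$:

- if $i$ is found, its word is returned;
- if the lookup finishes without finding $i$, the walk turns toward larger classes;
- if time runs out, the walk turns toward smaller classes.

A walk that leaves the tree ends the round.

Suppose no necessary operation exceeds its budget. At $j<j(i)$ the lookup finishes without finding $i$. At $j>j(i)$ it finds $i$ or runs out of time. At $j=j(i)$ it finds $i$. So the walk stays on the path of $i$ until it succeeds.

By Markov's inequality, a round thus fails with probability at most $Z(i)/\theta$. Rounds are independent and take time $O(\ell\theta)$ each. The expected time is therefore at most
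$$\sum_{r\ge0}O(\ell2^r)\prod_{r'<r}\min\{1,Z(i)2^{-r'}\}=O(\ell Z(i)).$$
Averaged over $\mu$, this is $O(\ell^2)$ per read.

Finally, we interleave the search with a READ of address $i$ in one plain copy of the original array, stored in the same cascade. This loses a constant factor and gives the bound $s^{o(1)}$ for every individual read. □

### Undetected Errors

We prove Theorem 12, using the following result of Kumar and Mon [18], whose exponent was improved in [8].

*There are constants $R,\delta_1>0$ and binary linear codes of arbitrarily large length $L$ and dimension at least $RL$, with a corrector that makes $\kappa=(\log L)^{O(1)}$ probes. Given a codeword and a position, it returns the bit at that position. Given a string within distance $\delta_1L$ of a codeword, it returns the codeword's bit or $\bot$ with probability at least $2/3$.*

Let the corrector add a uniformly random codeword to its input, and undo this in its output. Its probe distribution on uncorrupted inputs then does not depend on the codeword.

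**Encoding.** Put $n=\lfloor RL/2\rfloor$ and proceed in three steps.

1. Form the parity cascade on $n$ one-bit words. Encode its $n_0\le2n$ bits systematically with the code above, padding with zeros.

2. Run the corrector on a codeword, at a random one of these $n_0$ positions, and let $\pi_y$ be the probability that it probes $y$. Repeat bit $y$ exactly $1+\lfloor L\pi_y/\kappa\rfloor$ times, giving a string $z$ of length at most $2L$. Each run of the corrector uses one random copy of each bit. So on average over the positions, it probes each bit of $z$ with probability at most $\kappa/L$.

3. Spread $z$ over the graph of Lemma 2, with $\Delta=(\log n)^{O(1)}$. Each left vertex encodes its share by a Reed–Solomon code of rate $1/2$ over $\mathbb F_\Delta$, one symbol per edge. Each right vertex encodes its symbols by a binary code of constant rate and constant relative distance.

The total length is $O(n)$.

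**Decoding.** If $\delta_0$ is small enough, at most $1/8$ of the right vertices decode incorrectly. By Lemma 2(b), at most an $8\lambda^2$ fraction of the left vertices then receive more than $\Delta/4$ wrong symbols, and all others decode correctly.

Fix a small constant $\gamma\le\delta_1$. For a large enough polylogarithmic $\Delta$, we obtain access to a fixed string that differs from $z$ in at most $\gamma L/\kappa$ bits. Each of its bits costs $(\log n)^{O(1)}$ probes.

Whichever copies it chooses, the corrector sees a string within distance $\delta_1L$ of the codeword. So it returns a wrong bit with probability at most $1/3$. Averaged over the positions, its run on $z$ meets a differing bit with probability at most $\gamma$. Outside a set $E_0$ of at most $10\gamma n_0$ positions, it therefore returns the correct bit with probability at least $9/10$.

Let $\mathrm{TRY}_0$ run the corrector $O(\log n)$ times, and return a bit only if more than half of the runs give that bit. At every position it is wrong with probability at most $n^{-2}$. Outside $E_0$ it is correct with probability at least $1-n^{-2}$. If wrong answers are replaced by $\bot$, then $(*)$ holds for small $\gamma$ and large $n$.

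Run READ, but stop after the first call to $\mathrm{TRY}_J$. This makes $n^{o(1)}$ calls to $\mathrm{TRY}_0$, so the replacement changes the run with probability at most $n^{-2+o(1)}$. By Lemmas 8 and 9, every data bit is decoded correctly with probability $1-o(1)$. By Lemma 10, the average number of calls is $O(1)$, and each costs $(\log n)^{O(1)}$ probes. □
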